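# How Many Observations Does It Take to Measure a Principal Component Cone?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In High Dimension Low Sample Size (HDLSS) spike models, the leading sample eigenvectors lie near cones around the population signal space, and this theory applies even to a single observation. We ask how many observations are needed to measure the cone angle when the spike model may be false. For Gaussian data and a signal space of dimension $m$, the answer is exactly $m+2$. We construct a two-sided, multiplicative error bar from the sample eigenvalues. It is valid for every $n\ge m+2$, every dimension $d$ and every covariance matrix, with no eigengap, spike or effective rank condition. In the critical HDLSS model its length has the optimal order $d^{-1/2}$, and the standardized error has a Student limit. With $m+1$ observations the angle can be bounded but not measured. With $m$ observations, PCA can be consistent although no valid procedure can confirm it.

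*Key words:* conical behavior, HDLSS, honest confidence interval, PCA, self-normalization.

## 1 Introduction

The accuracy of principal component analysis (PCA) has been studied with fixed dimension (Anderson, 1963), with dimension proportional to sample size (Paul, 2007), and in the HDLSS domain, where $n$ is fixed and $d\to\infty$ (Jung and Marron, 2009; Jung et al., 2012). For $m$ spikes of critical size, Shen et al. (2016) showed that each leading sample eigenvector approaches a cone around the signal space. When $n$ is fixed, the angle of that cone is random.

Section S1 of their supplement points out that HDLSS consistency holds even for $n=1$, where inference seems out of the question. It then defends the spike assumption by appeal to experience with real data. This suggests a quantitative question: *at what sample size can the data themselves establish the cone angle, without the spike assumption?*

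**Example 1.1.** Let $n=2$, and let $\theta$ be the angle between the first sample and population eigenvectors. If $\Sigma=\mathrm{diag}(d,1,\dots,1)$, then $\sin^2\theta-\hat\lambda_2/\hat\lambda_1\to0$, so the angle appears to be observable. If $\Sigma=\mathrm{diag}(d,d,0,\dots,0)$, both sample eigenvalues are again of order $d$, but $\theta$ is uniform and independent of them. A third observation supplies the difference $\hat\lambda_2-\hat\lambda_3$, which separates these two cases. We show that it protects against all other covariance matrices as well.

The point estimator that we use is essentially known. It is the empirical form of the overlap formula of Benaych-Georges and Nadakuditi (2011); see Mestre (2008) and Dey and Lee (2019). For fixed $n$, estimation of the angle under a factor model was studied by Goldberg et al. (2022), Gurdogan and Shkolnik (2026) and Bernstein et al. (2026). The last two papers show that alignment within the signal space cannot be estimated, so the angle to the whole space is the natural target.

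Existing error assessments restrict the population. The data-driven approximations of Koltchinskii and Lounici (2017) and Naumov et al. (2019) need an eigengap and an effective dimension that is small relative to $n$. Bao et al. (2022) and Yin and Zhou (2024) treat supercritical spikes with $n$ and $d$ both large. Shimizu and Wang (2026) obtain an exact calibration for a two-level spectrum. Our contributions are a two-sided error bar that needs none of these conditions, and the exact sample size at which such an error bar becomes possible.

The remaining sections are arranged as follows.

- Section 2 defines the estimator and its error bar.
- Section 3 states the finite sample results.
- Section 4 gives the threshold $m+2$ and the Student limit in the HDLSS domain.
- Sections 5 and 6 contain the proofs.

## 2 Assumptions and notation

Fix integers $1\le j\le m$.

**Assumption 2.1.** The columns of $X=[X_1,\dots,X_n]$ are independent $N(0,\Sigma)$ vectors in $\mathbb R^d$. The matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$, with $\lambda_{m+1}>0$, and orthonormal eigenvectors $u_1,\dots,u_d$, chosen arbitrarily in case of ties.

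The condition $\lambda_{m+1}>0$ only excludes noiseless data. An unknown mean costs one more observation, since centering replaces $n$ by $n-1$.

Let $\hat\lambda_i$ and $\hat u_i$ be the eigenvalues and eigenvectors of $n^{-1}XX^T$. The dual matrix $G=X^TX$ has eigenvalues $\ell_i=n\hat\lambda_i$, $i\le n$, padded with zeros if $d<n$. Put
$$\mathbb S=\mathrm{span}\{u_1,\dots,u_m\},\qquad \theta_j=\mathrm{angle}\langle\hat u_j,\mathbb S\rangle,\qquad L_1=\sum_{k>m}\lambda_k,\qquad L_2=\Big(\sum_{k>m}\lambda_k^2\Big)^{1/2}.$$
For $m<i\le n$, define
$$r_i=\frac1{\ell_j-\ell_i},\qquad R_q=\sum_{i>m}r_i^q,\qquad \pi_i=\frac{r_i}{R_1},\qquad w_i=\frac{r_i^2}{R_2}.$$
The estimator of $\cos^2\theta_j$ and its relative error bar are
$$\hat c=\frac{R_1}{\ell_jR_2},\qquad \hat\tau=\hat\sigma+\hat\omega,\qquad\text{where}\quad \hat\sigma=\|w-\pi\|_2,\quad \hat\omega=w_{m+1}-w_n .$$
With $\bar\ell_w=\sum_{i>m}w_i\ell_i$, direct algebra gives
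$$1-\hat c=\frac{\bar\ell_w}{\ell_j},\qquad \ell_j\hat c\,\hat\sigma=\Big\{\sum_{i>m}w_i^2(\ell_i-\bar\ell_w)^2\Big\}^{1/2}.\tag{2.1}$$
Thus $\hat\sigma$ corresponds to the usual standard error of a weighted mean. The term $\hat\omega$ is large when one eigenvalue dominates the weights.

For given $n$ and $\alpha\in(0,1)$, a set $I(X)\subset[0,1]$ is called *honest* if $P(\cos^2\theta_j\in I)\ge1-\alpha$ whenever Assumption 2.1 holds. Its length $|I|$ is its Lebesgue measure.

Throughout, $C$ and $\kappa$ are positive constants that depend only on $m$ and may change between lines. We write $U\prec V$ if $P(U>tV)\le Ct^{-\kappa}$ for all $t\ge1$. For nonnegative variables this relation is transitive, and it is preserved by sums and products of a bounded number of terms. It hides no factor depending on $n$, $d$ or $\Sigma$.

## 3 An error bar for arbitrary covariance matrices

**Theorem 3.1.** *Under Assumption 2.1, for all $n\ge m+2$ and $t\ge1$,*
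$$P\left(\Big|\frac{\cos^2\theta_j}{\hat c}-1\Big|>t\,\hat\tau\right)\le Ct^{-\kappa}.$$
*Hence there is a number $t_\alpha$, depending only on $\alpha$ and $m$, for which the interval*
$$I^*=\big[\hat c(1-t_\alpha\hat\tau),\ \hat c(1+t_\alpha\hat\tau)\big]\cap[0,1]$$
*is honest for every $n\ge m+2$.*

The next result bounds the length of $I^*$.

**Proposition 3.1.** *Under the same assumptions,*
$$\hat\tau\prec\Big(\frac{\hat\lambda_j}{\hat\lambda_j-\hat\lambda_{m+1}}\Big)^3\frac{L_2}{n\lambda_j}.$$

**Remark 3.1.** In the critical models of Shen et al. (2016, Theorems 5.1–5.3), the first factor is $O_P(1)$, $L_2\asymp\sqrt d$ and $n\lambda_j\asymp d$. Hence $|I^*|=O_P(d^{-1/2})$, whether $n$ is fixed or growing. For a separated sample eigenvalue, the same interval has length $O_P(n^{-1/2})$ when $d\asymp n$, and $O_P(n^{-1})$ when $d$ is fixed. The user does not have to choose an asymptotic domain.

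**Remark 3.2.** The bound is multiplicative, so it remains informative when $\theta_j$ approaches 90 degrees. Also, $m$ need not be a true number of spikes. By a union bound, it may be selected from a fixed finite range after looking at the data.

**Remark 3.3.** We do not determine the best value of $t_\alpha$, and the value implied by the proof is conservative. Theorem 4.2 below gives an exact asymptotic calibration when the spike model is trusted.

## 4 HDLSS asymptotics

We now fix $n$ and let $d\to\infty$. For $\beta\ge1$, consider the following spike model.

$\mathcal H_\beta$. For constants $b_1\ge\dots\ge b_m>0$ and $b_0>0$, the eigenvalues are $\lambda_k=b_kd^\beta$ for $k\le m$ and $\lambda_k=b_0$ for $k>m$. The eigenvectors are arbitrary.

For $n\ge m$, the angle $\theta_j$ tends to zero if $\beta>1$ and has a random limit if $\beta=1$. We say that $I$ *shrinks under* $\mathcal H_\beta$ if $|I|\to0$ in probability for every choice of the constants and every sequence of eigenvectors.

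**Theorem 4.1.**

*(a) If $n=m$, no honest set shrinks under $\mathcal H_\beta$, for any $\beta\ge1$.*

*(b) If $n=m+1$, then $\sin^2\theta_j\prec\hat\lambda_{m+1}/\hat\lambda_j$ under Assumption 2.1. The resulting honest interval shrinks under $\mathcal H_\beta$ for every $\beta>1$. However, no honest set shrinks under $\mathcal H_1$.*

*(c) If $n\ge m+2$, then $|I^*|=O_P(d^{-1/2})$ under $\mathcal H_1$. This order is optimal even if the eigenvalues are known: no set with coverage $1-\alpha$ for all eigenvectors has length $o_P(d^{-1/2})$ along every sequence of eigenvectors.*

**Remark 4.1.** For a single spike, one observation can find the direction, two can confirm that it has been found, and three can measure an error that does not vanish. The negative statements apply to all procedures, including those that use the sample eigenvectors.

**Theorem 4.2.** *Fix $n\ge m+2$. Under Assumption 2.1, suppose that $\lambda_{m+1}/L_2\to0$, $L_2/\lambda_m\to0$, and $\lambda_1/\lambda_m$ is bounded. Then*
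$$\frac{\cos^2\theta_j/\hat c-1}{\hat\sigma}\ \Rightarrow\ \sqrt{2+2/\nu}\;T_\nu,\qquad \nu=\frac{(n-m)(n-m+1)}2-1,$$
*where $T_\nu$ has Student's distribution with $\nu$ degrees of freedom.*

**Remark 4.2.** The conditions cover $\mathcal H_\beta$, and also spikes of order $d^\beta$ with $1/2<\beta<1$, for which PCA is strongly inconsistent. The degrees of freedom reflect the threshold: $\nu=0$ at $n=m+1$, and $\nu=2$ at $n=m+2$.

## 5 Proofs for the finite sample results

Write $s_k=X^Tu_k=\lambda_k^{1/2}z_k$, where the $z_k$ are independent $N(0,I_n)$ vectors. As in Shen et al. (2016), split the dual matrix into signal and noise:
$$G=SS^T+B,\qquad S=Z\Lambda^{1/2},\qquad B=\sum_{k>m}s_ks_k^T,$$
where $Z=[z_1,\dots,z_m]$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$.

We may assume that $d\ge n+m$ and that all $\lambda_k>0$. For the general case, delete the null coordinates, append coordinates of variance $\varepsilon\to0$, and apply Fatou's lemma. The statistics converge because the positive eigenvalues of $G$ are almost surely simple.

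Let $\mu_1>\dots>\mu_n$ be the eigenvalues of $B$, and put
$$e_i=\mu_1-\mu_i,\qquad \Gamma_q=\sum_{i>m}e_i^{-q},\qquad \rho_i(x)=\frac1{x+e_i},\qquad D(x)=(\mu_1+x-B)^{-1}.$$
Thus $D(x)$ has eigenvalues $\rho_i(x)$. Weyl's inequalities give
$$\mu_i\le\ell_i\le\mu_{i-m},\qquad i>m.\tag{5.1}$$
If $v$ is the $j$th unit eigenvector of $G$, then $\hat u_j=Xv/\sqrt{\ell_j}$, so
$$\ell_j\cos^2\theta_j=\|S^Tv\|^2,\qquad \ell_j\sin^2\theta_j=v^TBv.\tag{5.2}$$
Computing the inertia of $\left(\begin{smallmatrix}D(x)^{-1}&S\\S^T&I\end{smallmatrix}\right)$ from its two Schur complements gives, whenever $D(x)$ exists,
$$\#\{i:\ell_i>\mu_1+x\}=\#\{i:\mu_i>\mu_1+x\}+\#\{\text{eigenvalues of }S^TD(x)S\text{ above }1\}.\tag{5.3}$$

We use three standard Gaussian facts. Here $Y$ is a standard Gaussian matrix with $q$ columns, and $A$ is a fixed symmetric matrix.

**(G1)** $E\|Y^TAY-(\mathrm{tr}A)I\|_F^2=q(q+1)\,\mathrm{tr}A^2$.

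**(G2)** If $q\le m+1$ and $A$ has eigenvalues $a_1\ge a_2\ge\dots\ge0$, then $\sum_{i\ge q}a_i\prec\lambda_{\min}(Y^TAY)$.

For $q=1$, this is the Chernoff bound $P(Y^TAY<\varepsilon\,\mathrm{tr}A)\le\sqrt{e\varepsilon}$. In general, bound $1/\lambda_{\min}$ by the trace of the inverse. This trace is the sum of the inverse squared distances from each column of $A^{1/2}Y$ to the span of the others. Given the other columns, each squared distance is a Gaussian quadratic form with mean at least $\sum_{i\ge q}a_i$.

**(G3)** For independent standard normal $\xi_i$, the averages $A_k=k^{-1}\sum_{i\le k}\xi_i^2$ satisfy $\sup_kA_k\prec1\prec\inf_kA_k$. This follows by summing the Chernoff bounds $(xe^{1-x})^{k/2}$ over $k$.

The following three lemmas are proved in Section 5.3. The first says that the observed noise eigenvalues rarely understate the size or the spread of the true noise.

**Lemma 5.1.** *(a) If $n\ge m+1$, then $nL_1\prec\sum_{i>m}\ell_i$. (b) If $n\ge m+2$, then $\mu_1-\mu_n\prec\ell_{m+1}-\ell_n$.*

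The second is the main step. It says that isolated top eigenvalues of $B$ occur only when a population eigenvalue is large enough to explain them. It is related to the absence of eigenvalues outside the limiting spectrum (Bai and Silverstein, 1998; Knowles and Yin, 2017), but needs no limiting spectrum, edge regularity or relation between $n$ and $d$.

**Lemma 5.2.** *For all $t\ge1$,*
$$P\big(e_{m+1}^2\Gamma_2\ge t,\ \ \lambda_{m+1}^{-1}-\Gamma_1\ge\sqrt{t\Gamma_2}\big)\le C/t .$$

The third uses this to locate the unobserved eigenvalue $\mu_1$.

**Lemma 5.3.** $\mu_1-\ell_{m+1}\prec\Gamma_2^{-1/2}$.

### 5.1 Proof of Theorem 3.1

Put
$$g=\ell_j-\ell_{m+1},\qquad h=\ell_j-\mu_1,\qquad \Delta=\ell_{m+1}-\ell_n,\qquad N=g^2R_2 .$$
Then
$$\hat\omega\ge\frac{r_{m+1}(r_{m+1}-r_n)}{R_2}=\frac{\Delta}{(g+\Delta)N}.\tag{5.4}$$
For $x>0$, let $\mathcal N(x)=x^2\,\mathrm{tr}D(x)^2\ge1$. Define $h_0>0$ by $\lambda_j\,\mathrm{tr}D(h_0)=1$. Let $J$ consist of $[e_n,\infty)$, together with $[h_0/2,2h_0]$ if $\mathcal N(h_0)\ge m$. The set $J$ depends only on $B$. Define the event
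$$\mathcal G=\{h\ge g/2,\ h\in J\}.$$
The proof has three steps. We show that $\hat\omega$ is rarely small outside $\mathcal G$, prove the theorem on $\mathcal G$, and give a crude bound that suffices outside $\mathcal G$.

**Step 1: $1_{\mathcal G^c}\prec\hat\omega$.** Let $t$ be large, and call an event negligible if its probability is at most $Ct^{-\kappa}$. By (5.4), $\hat\omega\le t^{-2}$ implies that $g\ge(t-1)\Delta$ or $N\ge t$.

Suppose that $g\ge(t-1)\Delta$. Outside a negligible event, Lemma 5.1(b) gives $g\ge2e_n$. Then $h\ge g-e_n\ge g/2\ge e_n$, so $\mathcal G$ holds.

Now suppose that $N\ge t$. For $i>m$, put $x_i=\ell_{m+1}-\mu_i\ge0$, so that $e_i=(g-h)+x_i$. If $h<g/2$, then (5.1) gives, for $m<i\le n-m$,
$$g\,r_{i+m}\le\frac g{g+x_i}\le\frac{2(g-h)}{e_i}.$$
Hence $t\le m+4(g-h)^2\Gamma_2$. Since $g-h=\mu_1-\ell_{m+1}$, this event is negligible by Lemma 5.3. We may therefore assume $h\ge g/2$. Then (5.1) gives $\mathcal N(h)\ge h^2R_2\ge t/4$.

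It remains to locate $h$. Let $x=ah_0$, with $a>0$ and $a\ne1$. By (5.3), $h>x$ exactly when the $j$th eigenvalue of $S^TD(x)S$ exceeds one. That eigenvalue lies between $\lambda_j$ times the smallest and the largest eigenvalues of $Z^TD(x)Z$. So if $x$ lies strictly between $h$ and $h_0$, then
$$\|Z^TD(x)Z-\mathrm{tr}D(x)\,I\|\ge|\mathrm{tr}D(x)-\lambda_j^{-1}|=|x-h_0|\sum_i\rho_i(x)\rho_i(h_0).$$
The square of the last sum is at least $\min(a,a^{-1})\,\mathrm{tr}D(x)^2\,\mathrm{tr}D(h_0)^2$. By (G1),
$$P(ah_0\text{ lies strictly between }h\text{ and }h_0\mid B)\le\frac{C\max(a,a^{-1})}{(a-1)^2\,\mathcal N(h_0)}.\tag{5.5}$$
Taking $a=t^{1/4}$ shows that $h\le t^{1/4}h_0$ outside a negligible event. Since $\mathcal N(x)$ increases and $\mathcal N(x)/x^2$ decreases, we then have $\mathcal N(h_0)\ge\sqrt t/4\ge m$. Applying (5.5) with $a=1/2$ and $a=2$ now gives $h\in J$ outside a negligible event.

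**Step 2: the bound on $\mathcal G$.** Condition on $B$. We first establish two uniform estimates:
$$\sup_{x\in J}\frac{\mathrm{tr}D(x)^2}{\lambda_{\min}(Z^TD(x)^2Z)}\prec1,\qquad \sup_{x\in J}\ \sup_{\Psi}\frac{\|Z^T\Psi Z-(\mathrm{tr}\Psi)I\|}{\|\Psi\|_F}\prec1,\tag{5.6}$$
where $\Psi$ ranges over the nonzero elements of $\mathrm{span}\{D(x),D(x)^2\}$.

On each interval of $J$, the matrix $D(x)^2$ is within a factor 4 of a scalar multiple of $A=I$ or $A=D(h_0)^2$, respectively. In both cases $\mathrm{tr}A\ge m\|A\|$, so (G2) gives the first estimate.

For the second, let $x_0$ be the left endpoint of the interval, and put $K(x)=\{xD(x)\}^2\{x_0D(x_0)\}^{-2}$. Every $\Psi$ equals $K(x)\Psi_0$ for some $\Psi_0\in\mathrm{span}\{D(x_0),D(x_0)^2\}$. Moreover,
$$I\preceq K(x)\preceq16I,\qquad \|K'(x)\|\le\frac{32e_n}{x(x+e_n)}.$$
Thus $\|\Psi_0\|_F\le\|\Psi\|_F$, and the integral of $\|K'\|$ over the interval is at most $32\log4$. For a fixed $\Psi_0$ of unit Frobenius norm, writing $K(x)=I+\int_{x_0}^xK'$ and using (G1) gives
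$$E\sup_x\|Z^TK(x)\Psi_0Z-\mathrm{tr}\{K(x)\Psi_0\}I\|\le C.$$
Applying this to an orthonormal basis of the two-dimensional span proves (5.6).

On $\mathcal G$, write $D=D(h)$ and $\rho_i=\rho_i(h)$. The eigenvector equation reads $v=DZy$ with $y=\Lambda^{1/2}S^Tv$. Hence, by (5.2),
$$\ell_j\cos^2\theta_j=\frac{y^TZ^TDZy}{y^TZ^TD^2Zy}.\tag{5.7}$$
Let $\varphi(r)=r^2/R_2-r/R_1$. Using $R_2\le\mathrm{tr}D^2$ and (5.6), we obtain on $\mathcal G$
$$\Big|1-\frac{\cos^2\theta_j}{\hat c}\Big|=\frac{R_2\,|y^TZ^T\varphi(D)Zy|}{y^TZ^TD^2Zy}\prec|\mathrm{tr}\,\varphi(D)|+\|\varphi(D)\|_F.\tag{5.8}$$

Put $\Omega=\rho_1(\rho_1-\rho_n)/R_2$. By (5.1), $\rho_i\le r_i\le\rho_{i-m}$. Therefore $\sum_{i>m}|r_i-\rho_i|\le m(\rho_1-\rho_n)$ and $R_2/R_1\in[\rho_n,\rho_1]$. On this interval, $|\varphi|\le\Omega$ and $|\varphi'|\le2\rho_1/R_2$. Since $\varphi(r_i)=w_i-\pi_i$,
$$\sum_{i\le m}|\varphi(\rho_i)|+\sum_{i>m}|\varphi(\rho_i)-(w_i-\pi_i)|\le3m\Omega .$$
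As $\sum_i(w_i-\pi_i)=0$, the right side of (5.8) is at most $\hat\sigma+6m\Omega$. Finally, $h\ge g/2$, $\rho_n\le r_n$, (5.4) and Lemma 5.1(b) give
$$\Omega=\frac{e_n\rho_n}{h^2R_2}\le\frac{4e_n}{(g+\Delta)N}\le\frac{4e_n}\Delta\,\hat\omega\prec\hat\omega .$$
This proves $|\cos^2\theta_j/\hat c-1|\,1_{\mathcal G}\prec\hat\tau$.

**Step 3: $\cos^2\theta_j\prec\hat c$.** Fix $k\le m$. Let $\mu_i'$ be the eigenvalues of $G-s_ks_k^T$. Let $\xi_i$ be the coordinates of $z_k$ in its eigenbasis; they are independent standard normal variables. Put $\rho_i'=1/(\ell_j-\mu_i')$. By strict interlacing, these numbers are negative for $i<j$, and positive and decreasing for $i\ge j$. The calculation leading to (5.7) gives
$$(s_k^Tv)^2=\frac{\sum_i\xi_i^2\rho_i'}{\sum_i\xi_i^2\rho_i'^2}\le\frac{\sum_{i\ge j}\xi_i^2\rho_i'}{\sum_{i\ge j}\xi_i^2\rho_i'^2}\prec\frac{\sum_{i\ge j}\rho_i'}{\sum_{i\ge j}\rho_i'^2}.$$
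The last step uses summation by parts and (G3), which apply to all decreasing weights simultaneously.

For $i>m$ we have $\rho_i'\le r_i\le\rho_{i-1}'$. Also $1/\rho_j'\le1/r_{m+1}\le R_1/R_2$. So the last ratio is at most
$$\frac{m\rho_j'+R_1}{\max(\rho_j'^2,R_2)}\le(m+1)\frac{R_1}{R_2}.$$
Summing over $k\le m$ proves the claim. Together with Step 1, it gives $|\cos^2\theta_j/\hat c-1|\,1_{\mathcal G^c}\prec\hat\omega$, which completes the proof. ∎

### 5.2 Proof of Proposition 3.1

Let $\bar\ell$ be the mean of $\ell_{m+1},\dots,\ell_n$. Put $V^2=\sum_{i>m}(\ell_i-\bar\ell)^2$ and $\bar r=1/(\ell_j-\bar\ell)$. The value $x=R_2/R_1$ minimizes $\sum_ir_i(r_i-x)^2$, so
$$R_2^2\hat\sigma^2=\sum_{i>m}r_i^2(r_i-R_2/R_1)^2\le g^{-1}\sum_{i>m}r_i(r_i-\bar r)^2\le g^{-6}V^2 .$$
Also $R_2\hat\omega\le2g^{-3}\Delta\le3g^{-3}V$ and $R_2\ge(n-m)/\ell_j^2$. Hence
$$\hat\tau\le\frac{4(\ell_j/g)^3\,V}{(n-m)\ell_j}.$$
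By (5.1), $V^2\le2\|B-L_1I\|_F^2$, so (G1) gives $V\prec nL_2$. By (G2), $n\lambda_j\prec\lambda_j\lambda_{\min}(Z^TZ)\le\ell_j$. ∎

### 5.3 Proofs of the lemmas

#### 5.3.1 Proof of Lemma 5.1

(a) For $n=m+1$, this is (G2) with $A=\Sigma$. In general, $\sum_{i>m}\ell_i$ is the minimum of $\sum_i\mathrm{dist}^2(X_i,F)$ over $m$-dimensional subspaces $F$. It is therefore at least the sum of the corresponding minima for $q=\lfloor n/(m+1)\rfloor$ disjoint groups of $m+1$ observations. If it is below $\varepsilon qL_1/2$, at least half of these minima are below $\varepsilon L_1$. By Markov's inequality, this has probability at most $C\varepsilon^\kappa$.

(b) For a fixed unit vector $y$, Laurent and Massart (2000, Lemma 1) give
$$P\big(|y^TBy-L_1|>2L_2\sqrt x+2\lambda_{m+1}x\big)\le2e^{-x}.$$
A union bound over a $1/4$-net with at most $9^n$ points yields $\mu_1-\mu_n\prec\sqrt nL_2+n\lambda_{m+1}$. We compare each term with $\Delta=\ell_{m+1}-\ell_n$.

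Let $X'=[X_1,\dots,X_{n-1}]$ and $G'=X'^TX'$. Let $P$ project onto the last $n-1-m$ eigenvectors of $G'$. Their eigenvalues lie in $[\ell_n,\ell_{m+1}]$ by interlacing. Let $y=(y',y_n)$ be the projection of the $n$th coordinate vector onto the last $n-m$ eigenvectors of $G$. Then
$$y_n=\|y\|^2,\qquad \|(G-\ell_n)y\|\le\Delta\|y\|.$$
The first $n-1$ coordinates of $(G-\ell_n)y$ are $(G'-\ell_n)y'+y_nX'^TX_n$. Applying $P$ gives
$$\|y\|\,\|PX'^TX_n\|\le2\Delta .$$
By rotation invariance, $\|y\|^2$ is $\mathrm{Beta}(\frac{n-m}2,\frac m2)$, so $1\prec\|y\|$.

Given $X'$, the quadratic form $\|PX'^TX_n\|^2$ has mean $\mathrm{tr}(PX'^T\Sigma X')$. This is at least the sum of the last $n-1-m$ eigenvalues of $X'^T\Sigma X'$, which is the dual matrix of $n-1\ge m+1$ observations from $N(0,\Sigma^2)$. Part (a) and (G2) now give $\sqrt nL_2\prec\Delta$.

Next, choose an $(m+2)$-dimensional subspace of $\mathbb R^n$ that contains $z_1,\dots,z_{m+1}$ and depends only on them. Compress $G$ to this subspace. By (G1), the compression of $\sum_{k>m+1}s_ks_k^T$ differs from a multiple of $I$ by a matrix of norm $\prec L_2$. The compression of $\sum_{k\le m+1}s_ks_k^T$ has one zero eigenvalue, and by (G2) the others are $\succ n\lambda_{m+1}$. By interlacing, the two smallest eigenvalues of the compression of $G$ differ by at most $\Delta$. Hence $n\lambda_{m+1}\prec\Delta+L_2\prec\Delta$. ∎

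#### 5.3.2 Proof of Lemma 5.2

We use Gaussian integration by parts in the manner of Haff (1979) and Stein (1986). The weights $1/\delta_k$ below are the ones familiar from the Marchenko–Pastur equation. The identity is applied twice, once just above the top eigenvalues and once at the lowest of them. The first application bounds the error term of the second.

**Step 1: an identity.** Fix $p\le m$, and put $\gamma=\mu_p-\mu_{p+1}$. Let $z\ge\mu_p$ be a function of the eigenvalues. For $l>p$ and $k>m$, set
$$y_l=\frac1{z-\mu_l},\qquad M_q=\sum_{l>p}y_l^q,\qquad \delta_k=\lambda_k^{-1}-M_1,\qquad \delta=\delta_{m+1}=\min_k\delta_k .$$
Define
$$f_i=\frac{M_2}{pM_1}\quad(i\le p),\qquad f_l=-\frac{y_l^2}{M_1}\quad(l>p).$$
With $\bar\mu$ the mean of $\mu_1,\dots,\mu_p$,
$$\sum_if_i=0,\qquad \sum_if_i\mu_i=\frac1{M_1}\sum_{l>p}y_l^2(\bar\mu-\mu_l).\tag{5.9}$$
The second sum is at most 1 if $z\ge\mu_1$, and at least 1 if $z=\mu_p$.

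Let $P_i$ be the eigenprojections of $B$, and let $a_{ik}=s_k^TP_is_k\ge0$, so that $\sum_ka_{ik}=\mu_i$. First-order perturbation theory gives
$$\nabla_{s_k}\mu_i=2P_is_k,\qquad \mathrm{div}_{s_k}(P_is_k)=1+\sum_{l\ne i}\frac{a_{ik}+a_{lk}}{\mu_i-\mu_l}.$$
For a cutoff $\chi(\mu)$, apply $E[s_k^T\Xi_k]/\lambda_k=E\,\mathrm{div}_{s_k}\Xi_k$ to the field $\Xi_k=\chi\delta_k^{-1}\sum_if_iP_is_k$. Write $\lambda_k^{-1}=\delta_k+M_1$ and sum over $k>m$. With $\partial_i=\partial/\partial\mu_i$, this gives
$$E\Big[\chi\sum_if_i\mu_i\Big]=E\sum_{i,k}a_{ik}\Big\{\frac{\chi H_i}{\delta_k}+2\partial_i\Big(\frac{\chi f_i}{\delta_k}\Big)\Big\},\qquad H_i=\sum_{l\ne i}\frac{f_i-f_l}{\mu_i-\mu_l}-M_1f_i.\tag{5.10}$$
The cutoffs below vanish unless $\gamma\ge\varepsilon$ and $\delta\ge8/\mu_1$. The fields are then locally Lipschitz with polynomially bounded values and derivatives, which justifies (5.10).

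Put $y_{il}=1/(\mu_i-\mu_l)$ for $i\le p<l$. Using $(y_l^2-y_{l'}^2)/(\mu_l-\mu_{l'})=y_ly_{l'}(y_l+y_{l'})$, we find
$$\begin{aligned}M_1H_i&=\frac{M_2}p\sum_{l>p}(y_{il}-y_l)+\sum_{l>p}y_l^2y_{il},&&i\le p,\\ M_1H_l&=\frac{M_2}p\sum_{i\le p}(y_{il}-y_l)+y_l^2\sum_{i\le p}y_{il}+2y_l^3,&&l>p.\end{aligned}\tag{5.11}$$
We write $\mathcal V=\sum_{i,k}a_{ik}|f_i|/\delta_k$ and $\zeta(x)=\min\{1,(x-1)_+\}$, with $\zeta(\infty)=1$.

**Step 2: a local scale.** Let $T$ be an integer with $\max(192,m)\le T\le n-m$. Define $\eta$ by
$$\eta^{-2}=\frac1T\sum_{l>m}\max(e_l,e_{m+T})^{-2}.$$
Then $\eta\le e_{m+T}$, and consequently $|\partial_i\eta|\le1$ for every $i$. Also, $\eta$ is nondecreasing in each $e_l$.

Superscripts $+$ and $-$ will refer to $z^+=\mu_1+\eta$ and $z^-=\mu_p$. We have
$$T/4\le\eta^2M_2^+\le3T.\tag{5.12}$$
The lower bound follows from $e_l+\eta\le2\max(e_l,e_{m+T})$. For the upper bound, each term with $l\le m+T$ contributes at most 1, and the others contribute at most $T$ in total.

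**Step 3: the identity at $z^+$.** We omit the superscript until (5.13). Since $y_{il}-y_l\ge\eta y_l^2$, (5.11) gives $H_i\ge\eta M_2|f_i|$ for all $i$. Each $z-\mu_l$ is at least $\eta$ and has partial derivatives bounded by 2. Hence
$$|\partial_if_i|\le6|f_i|/\eta,\qquad |\partial_i\delta_k|\le2M_2 .$$
Take $\chi=\zeta(\eta\delta/8)\,\zeta(\gamma/\varepsilon)$. Call a function $F$ *increasing* if $f_i\partial_iF\ge0$ for all $i$. The functions $\eta$, $\gamma$ and $\delta$ are increasing.

Where $8<\eta\delta<16$,
$$\frac\chi{\delta_k}=\zeta(\gamma/\varepsilon)\Big(\frac\eta8-\frac1\delta\Big)\frac\delta{\delta_k}.$$
This is increasing, because $\delta_k-\delta$ is a nonnegative constant. Where $\eta\delta\ge16$, we have $|\partial_i\delta_k|/\delta_k\le\eta M_2/8$. In both regions, the expression in braces in (5.10) is therefore at least
$$\frac{\chi|f_i|}{\delta_k}\Big(\frac34\eta M_2-\frac{12}\eta\Big)\ge\frac{\chi|f_i|}{\delta_k}\cdot\frac T{8\eta},$$
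by (5.12) and $T\ge192$. The left side of (5.10) is at most 1. Letting $\varepsilon\to0$ gives
$$E\big[1\{\eta\delta^+\ge16\}\,\mathcal V^+/\eta\big]\le8/T.\tag{5.13}$$

**Step 4: the identity at $z^-$.** Now take
$$\chi=\zeta(2m\eta/e_p)\,\zeta(2\gamma/\eta)\,\zeta(2\eta\delta^-/T)\,\zeta(\gamma/\varepsilon).$$
If $e_p\le2m\eta$ and $\gamma\ge\eta/2$, then $y_l^+\le y_l^-\le(4m+3)y_l^+$. By (5.12), this implies
$$M_2^-\le CT/\eta^2,\qquad 0\le M_1^--M_1^+\le CT/\eta.\tag{5.14}$$
On $\{\chi>0\}$ we also have $\eta\delta^-\ge T/2$. Thus $\delta_k^-\le\delta_k^+\le C\delta_k^-$ there, and so
$$\eta\delta^+\ge16,\qquad \mathcal V^-\le C\mathcal V^+ .$$

Since $y_{il}\le y_l^-\le1/\gamma$, (5.11) gives $H_i^-\le C|f_i^-|/\eta$ on $\{\chi>0\}$. On the same set, the logarithmic derivatives of $|f_i^-|$, $\delta_k^-$, $\eta$ and $\gamma$ are bounded by $C/\eta$. So are those of $e_p$ where the first factor of $\chi$ is not constant. As $x\zeta'(x)\le2$, it follows that $|\partial_i\chi|\le C/\eta$. Therefore (5.9), (5.10) and (5.13) give
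$$E\chi\le C\,E\big[1\{\chi>0\}\,\mathcal V^-/\eta\big]\le C/T .$$
Letting $\varepsilon\to0$, we conclude that, for each $p\le m$,
$$P(e_p\le m\eta,\ \ \gamma\ge\eta,\ \ \eta\delta^-\ge T)\le C/T.\tag{5.15}$$

**Step 5: conclusion.** Let $T=\lfloor t/C_0\rfloor$, where $C_0\ge2m^2$ is a large constant. We may assume $T\ge\max(192,m)$, since otherwise the bound is trivial. We may also assume $t\le n-m$, since otherwise the event in the lemma is empty.

On that event, the first $T$ terms of $\Gamma_2$ sum to at most $T/e_{m+1}^2\le\Gamma_2/2$. Hence $T\le\eta^2\Gamma_2\le2T$, and so $e_{m+1}\ge m\eta$. Let $p\le m$ be the first index with $\mu_p-\mu_{p+1}\ge\eta$. Then $e_p\le m\eta$. From $M_1^+\le\Gamma_1+m/\eta$ and (5.14),
$$\eta\delta^-\ge\eta\sqrt{t\Gamma_2}-m-CT\ge(\sqrt{C_0}-1-C)\,T\ge T$$
when $C_0$ is large enough. Summing (5.15) over $p\le m$ proves the lemma. ∎

#### 5.3.3 Proof of Lemma 5.3

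Let $t\ge3m$ and $x=t\Gamma_2^{-1/2}$. If $\mu_1-\ell_{m+1}>4x$, then $e_{m+1}>4x$ by (5.1). Condition on a matrix $B$ with the latter property.

Choose $y\in[x,2x]$, depending only on $B$, at distance at least $x/(2m)$ from each of $e_1,\dots,e_m$. For $D=D(-y)$,
$$\mathrm{tr}D\ge\Gamma_1+x\Gamma_2-\frac{2m^2}x\ge\Gamma_1+\frac{3t}4\sqrt{\Gamma_2},\qquad \mathrm{tr}D^2\le C\Gamma_2 .$$
By (G1) and Lemma 5.2, outside an event of total probability at most $C/t^2$,
$$\lambda_{\min}(Z^TDZ)\ge\Gamma_1+\frac t2\sqrt{\Gamma_2}>\lambda_{m+1}^{-1}\ge\lambda_m^{-1}.$$
Then all $m$ eigenvalues of $S^TDS$ exceed one. By (5.3), $G$ has at least $m+1$ eigenvalues above $\mu_1-y$, so $\mu_1-\ell_{m+1}<2x$. Hence $P(\mu_1-\ell_{m+1}>4x)\le C/t^2$. ∎

## 6 Proofs for the HDLSS results

The matrix $B$ is rotation invariant and independent of $S$. To study the $\ell_i$ and $\theta_j$, we may therefore take
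$$SS^T=\mathrm{diag}(a_1,\dots,a_m,0,\dots,0),$$
where $a_1>\dots>a_m$ are the eigenvalues of $S^TS$ and are independent of $B$.

### 6.1 Proof of Theorem 4.1

**The positive statements.** For $n=m+1$, (5.2) and Lemma 5.1(a) give
$$\ell_j\sin^2\theta_j\le\mathrm{tr}B\prec L_1\prec\ell_{m+1}.$$
Under $\mathcal H_\beta$, we have $\ell_{m+1}/\ell_j\le\mu_1/\ell_j=O_P(d^{1-\beta})$. This proves the first two claims of (b).

Under $\mathcal H_1$, $G/d\Rightarrow\sum_{k\le m}b_kz_kz_k^T+b_0I$. Hence $\ell_j/(\ell_j-\ell_{m+1})=O_P(1)$, and Proposition 3.1 gives the first claim of (c).

**Impossibility in (a) and (b).** Suppose that $I$ is honest and shrinks under $\mathcal H_\beta$, with $\beta=1$ if $n=m+1$. Draw the population eigenvectors from Haar measure. The law of $X$ is then invariant under left and right rotations. So its conditional law given $\ell=(\ell_1,\dots,\ell_n)$ does not depend on the population eigenvalues. Define
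$$\psi_d(x)=E\big[\,|I|\ \big|\ \ell=d^\beta x\big],\qquad x\in\mathcal C=\{x_1>\dots>x_n>0\}.$$
Shrinking along every sequence of eigenvectors implies $E\psi_d(\ell/d^\beta)\to0$ under $\mathcal H_\beta$, for each choice of the constants.

We claim that $\psi_d\to0$ locally in $L^1(\mathcal C)$. Fix $b_1,\dots,b_m$. The vector $\tilde a=d^{-\beta}(a_1,\dots,a_m)$ has a fixed, positive, continuous density on the set of decreasing positive vectors. The matrix $W_d=B/(b_0d)$ has a law free of $b_0$ and tends to $I$ in probability.

First let $n=m+1$. Then $\ell/d=\Phi_{W_d}(\tilde a,b_0)$, where $\Phi_W(\tilde a,b_0)$ is the ordered spectrum of $\mathrm{diag}(\tilde a,0)+b_0W$. The map $\Phi_I$ is a linear bijection onto $\mathcal C$. Simple eigenvalues are smooth, so $\Phi_W\to\Phi_I$ in $C^1$ on compact sets as $W\to I$. By the inverse function theorem, each point of $\mathcal C$ has a neighborhood $O$ and a compact parameter set $K$ such that
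$$\int_O\psi_d\le2\int_K\psi_d\circ\Phi_W\qquad\text{for all }W\text{ near }I .$$
Take expectations at $W=W_d$. The density of $\tilde a$ is bounded below on $K$, so the right side tends to zero by dominated convergence in $b_0$.

For $n=m$, use the same argument with $b_0$ fixed. The limiting map is $\tilde a\mapsto\tilde a$ if $\beta>1$. If $\beta=1$, it is $\tilde a\mapsto\tilde a+b_0\mathbf 1$, and we choose $b_0$ below the last coordinate of the given point. This proves the claim.

Now let $\Sigma=d^\beta\Pi$, where $\Pi$ is a uniformly random projection of rank $m+1$. Since $n\le m+1$, the vector $\ell/d^\beta$ has a fixed density on $\mathcal C$. Hence $E|I|\to0$. Every $m$-dimensional subspace of the range of $\Pi$ is an allowed choice of $\mathbb S$. Choose it uniformly. Then $\cos^2\theta_j$ is $\mathrm{Beta}(m/2,1/2)$ and independent of $X$, so the coverage tends to zero. This contradicts honesty.

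The tied eigenvalues are not essential here. By continuity in total variation, coverage for all $\Sigma$ with $\lambda_m>\lambda_{m+1}$ implies coverage in the tied case.

**Optimality in (c).** Fix the constants in $\mathcal H_1$, and again draw the eigenvectors from Haar measure. Let $A=(\hat u_i^Tu_k)_{i\le n,\,k\le m}$, so that $\cos^2\theta_j=\sum_kA_{jk}^2$. For $d\ge n+m$, an $n\times m$ block of a Haar orthogonal matrix has density proportional to $\det(I-A^TA)^{(d-n-m-1)/2}$ on $\{\|A\|<1\}$ (Eaton, 1989, Chapter 7). The density of $A$ given $X$ is therefore
$$f(A)\propto\det(I-A^TA)^{(d-n-m-1)/2}\exp\Big\{\frac12\sum_{i,k}(b_0^{-1}-\lambda_k^{-1})\,\ell_iA_{ik}^2\Big\}.$$
Consider the event
$$\mathcal E_\varepsilon=\Big\{\ell_1\le d/\varepsilon,\ \ \|A\|\le1-\varepsilon,\ \ \max_k|A_{jk}|\ge\varepsilon\Big\}.$$
We have $\|A\|^2\le1-\mu_n/\ell_1$ and $\cos^2\theta_j\ge1-\mu_1/\ell_j$. The limits of $B/d$ and $G/d$ thus show that $\liminf_dP(\mathcal E_\varepsilon)\to1$ as $\varepsilon\to0$.

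On $\mathcal E_\varepsilon$, for large $d$, the Hessian of $\log f$ has norm at most $C_\varepsilon d$ within distance $d^{-1/2}$ of $A$. For the coordinate matrix $E_{jk}$ and $|s|\le d^{-1/2}$, it follows that
$$f(A+sE_{jk})+f(A-sE_{jk})\ge2e^{-C_\varepsilon/2}f(A).$$
Integrating over $s$ shows that the conditional density of $A_{jk}$, given $X$ and the other entries, is at most $C_\varepsilon'\sqrt d$ on $\mathcal E_\varepsilon$. The values of $A_{jk}$ with $|A_{jk}|\ge\varepsilon$ and $\cos^2\theta_j\in I$ form a set of measure at most $|I|/\varepsilon$. Summing over $k\le m$,
$$P(\cos^2\theta_j\in I,\ \mathcal E_\varepsilon\mid X)\le C_\varepsilon''\sqrt d\,|I| .$$
If $|I|=o_P(d^{-1/2})$ along every sequence of eigenvectors, the same holds under Haar measure, and the coverage tends to zero. ∎

### 6.2 Proof of Theorem 4.2

Since $\lambda_{m+1}/L_2\to0$, Lyapunov's theorem gives $(B-L_1I)/L_2\Rightarrow W$. Here $W$ is symmetric, with independent centered normal entries on and above the diagonal, of variance 2 on the diagonal and 1 off it.

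Since $\lambda_1/\lambda_m$ is bounded, every subsequential limit of $S^TS/\lambda_m$ is a nonsingular Wishart matrix. Hence $a_m/L_2$ and all $(a_k-a_{k+1})/L_2$ tend to infinity in probability.

Let $q=n-m$, let $W_0$ be the lower right $q\times q$ block of $W$, and put $\bar W=\mathrm{tr}W_0/q$. The diverging gaps have three consequences:

- The vector $v$ tends to the $j$th coordinate vector, up to sign.
- The numbers $(\ell_i-L_1)/L_2$, $i>m$, converge jointly to the eigenvalues of $W_0$.
- Each $w_i$ tends to $1/q$.

By (2.1) and (5.2),
$$\frac{\cos^2\theta_j/\hat c-1}{\hat\sigma}=\frac{\bar\ell_w-v^TBv}{\{\sum_{i>m}w_i^2(\ell_i-\bar\ell_w)^2\}^{1/2}}\ \Rightarrow\ \frac{q(\bar W-W_{jj})}{\|W_0-\bar WI\|_F}.$$
The numerator is $N(0,2q(q+1))$. The squared denominator is independent of it and is distributed as $2\chi^2_\nu$, because the traceless symmetric $q\times q$ matrices form a space of dimension $\nu$. The result follows from $q(q+1)=2(\nu+1)$. ∎
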